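# A Short Proof of the Cluster Assignment Theorem for Density Peaks Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract—**Density peaks clustering sends each observation to its nearest neighbor of higher estimated density until an estimated mode is reached. The main result of Tobin and Zhang says that, with high probability, this rule correctly clusters every observation in the interior of an attraction region. The existing argument uses two uniform convergence theorems and a volume estimate for level sets. We give a short proof whose only tools are Chernoff's inequality, the Borel–Cantelli lemma and compactness. The key observation is that a fixed finite number of early observations supply nearby uphill neighbors for all the others, except close to the mode. The proof needs no Hölder condition, no regularity of level sets and no condition on the Hessian, and it gives an almost sure conclusion.

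**Index Terms—**Density-Based Clustering, Density Peaks, Nearest-Neighbor Density Estimation, Attraction Regions, Consistency

## 1 Introduction

Mode-seeking methods group together the observations that climb to the same mode of a density. In density peaks clustering (DPC) [1], as in quick shift [2], the climb takes place on the sample: each step leads to the closest observation of higher estimated density. These steps need not follow the gradient, so it is not obvious that they lead to the right mode.

Tobin and Zhang [3] show that they do, provided the starting point lies suitably far inside an attraction region. This is their Theorem 2, which they call the main result and adapt from Jiang, Jang and Kpotufe [4]. Any proof along these lines must show that the steps are short, that short uphill steps cannot leave the region, and that the region holds only one place to stop.

Here the first and third facts come from a single open cover. To each observation we attach the set of nearby locations that it exceeds in density by a margin. Finitely many of these sets cover any compact part of the region that avoids the mode. The margin is then a fixed positive number, so consistency of the density estimate suffices. No rates, volume bounds or Vapnik–Chervonenkis (VC) theory are needed.

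Section 2 reviews earlier work, and Section 3 states the algorithm and its guarantees. Section 4 contains the complete proof of the main theorem. Section 5 compares it with the earlier argument, and Section 6 concludes. The supplementary material treats mode estimation and unbroken ties.

## 2 Related Work

The closest work is the analysis of Quickshift++ in [4], which contains the simplest earlier proof known to us. It combines the $k$-NN density bounds of [5], a VC inequality from [6] and two assumptions on level sets. It ends by following a polygonal path to the boundary of the attraction region. That last idea is theirs, and we keep it as Lemma 3. A related valley argument, and the uniqueness of estimated modes, appear in Jiang's study of quick shift [7].

Other work recovers attraction regions with different algorithms, including persistence-based clustering [8], hill-climbing methods that track the gradient flow [9], and a gradient-guided version of DPC [10].

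Two ingredients below are classical. Lemma 1 is a local form of the theorem of Devroye and Wagner [11], and we prove it in full. Locating a maximizer by means of a finite cover goes back at least to Wald [12]. Our contribution is to let the observations themselves index the cover, and to use that cover in place of the level-set analysis.

## 3 Density Peaks Clustering

### 3.1 The Method

Let $x_1,x_2,\ldots$ be independent draws from a distribution $F$ on $\mathbb R^p$ with density $f$ and compact support $\mathcal X$. Put $X=\{x_1,\ldots,x_n\}$. Balls $B(x,r)$ are closed, and $v_p$ is the volume of the unit ball. Interiors, boundaries and paths are taken in $\mathbb R^p$.

**Definition 1.** *For $x\in X$, let $r_k(x)$ be the distance to the $k$-th nearest of the other sample points, and set*
$$\hat f_k(x)=\frac{k}{n\,v_p\,r_k(x)^p}.$$

Rank the sample points by $\hat f_k$. The formulation in [3] presupposes a single highest point, so we break ties by a fixed rule, as in [10]. Supplement B shows that the high-probability guarantee also holds when ties are left unbroken.

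**Definition 2.** *Let $b(x)$ be the nearest sample point ranked above $x$, and let $\omega(x)=\|x-b(x)\|$. For the top-ranked point, let $\omega(x)=\max_{x'\in X}\|x-x'\|$.*

Given thresholds $l\ge0$ and $\tau>0$, the estimated modes are
$$\widehat{\mathcal M}=\{x\in X:\hat f_k(x)\ge l,\ \omega(x)\ge\tau\}.$$
The *assignment path* of $x$ is $x,b(x),b(b(x)),\ldots$, stopped when it reaches $\widehat{\mathcal M}$ or the top-ranked point. It is finite because ranks increase along it. The cluster of $\hat x\in\widehat{\mathcal M}$ consists of the points whose paths end at $\hat x$.

### 3.2 Theoretical Analysis

Throughout, $f$ is continuous on $\mathcal X$, is at least $\lambda>0$ there, and vanishes elsewhere. The sequence $k=k(n)$ satisfies
$$k/\log n\to\infty,\qquad k/n\to0.$$
These assumptions on $f$ are weaker than those of [3]. The statement in [3] leaves the range of $k$ implicit. The proof in [4] assumes $k/\log^2n\to\infty$ and needs $k/n\to0$ for its error bound to vanish.

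The first theorem supplies estimated modes. It is not used in the proof of the main theorem, and is proved in Supplement A.

**Definition 3.** *Let $x^*$ be a mode with negative definite Hessian. Let $B(x^*,r_{\mathcal M})\subset\mathcal X$ be a ball on which $f(x^*)-f(z)$ lies between two positive multiples of $\|z-x^*\|^2$. Call $x^*$ an $(R,\theta,l)^+$-mode if $f(x^*)>l+\theta$ and $f<f(x^*)-\theta$ on $B(x^*,R)\setminus B(x^*,r_{\mathcal M})$.*

**Theorem 1 (Mode Estimation** - compare Theorem 1 of [3]**).** *Let $x^*$ be a $(\tau+\epsilon,\theta,l)^+$-mode, where $\epsilon,\theta>0$, and suppose $\mathcal X\not\subset B(x^*,\tau)$. There is a constant $C$ such that, almost surely, for all large $n$ some $\hat x\in\widehat{\mathcal M}$ satisfies*
$$\|\hat x-x^*\|\le C\left[(\log n/k)^{1/4}+(k/n)^{1/p}\right].$$

The main theorem concerns an arbitrary mode $x^*$, with no condition on the Hessian.

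**Definition 4.** *The attraction region $\mathcal A$ of $x^*$ is the set of $z\in\mathcal X$ from which a curve $\nu$ in $\mathcal X$, with $\nu(0)=z$ and $\nu'(t)=\nabla f(\nu(t))$, converges to $x^*$.*

Along such a curve $(f\circ\nu)'=\|\nu'\|^2$. Hence $f\circ\nu$ is nondecreasing, and $f(\nu(t))>f(z)$ whenever $\nu(t)\ne z$. We use only two consequences:

- **(A1)** Each $z\in\mathcal A$ is joined to $x^*$ by a path in $\overline{\mathcal A}$ on which $f\le f(x^*)$.
- **(A2)** Each $z\in\mathcal A\setminus\{x^*\}$ has points of strictly higher density arbitrarily close to it.

**Definition 5.** *The $(r,\delta)$-interior $\mathcal A^{(r,\delta)}$ is the set of $z_0\in\mathcal A$ such that every path $\mathcal P$ from $z_0$ to any $y\in\partial\mathcal A$ satisfies*
$$\sup_{z\in\mathcal P}\ \inf_{B(z,r)}f\ \ge\ \sup_{B(y,r)}f+\delta.$$

**Theorem 2 (Cluster Assignment** - Theorem 2 of [3]**).** *Fix $r,\delta,\tau>0$. Almost surely, the following holds for all large $n$ and every $l$. If $\hat x\in\widehat{\mathcal M}$ and $\|\hat x-x^*\|\le r$, then DPC assigns every point of $\mathcal A^{(r,\delta)}\cap X$ to the cluster of $\hat x$.*

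In particular, for given inputs $\tau$ and $k(\cdot)$, the assertion holds with probability at least $1-\zeta$ once $n$ exceeds a threshold depending on $f,r,\delta$ and $\zeta$. This is the form stated in [3]. Intersecting the events gives the result simultaneously for any finite set of modes.

## 4 The Proposed Proof

### 4.1 Estimating the Density

Let $N$ be binomial with mean $\mu$. Chernoff's inequality bounds $\Pr(N\ge u)$ for $u\ge\mu$, and $\Pr(N\le u)$ for $u\le\mu$, by $\exp\{-(u-\mu)^2/(2\max(u,\mu))\}$. So, for $0<c\le1$,
$$
\begin{aligned}
\Pr(N\ge k)&\le e^{-c^2k/4}&&\text{if }\mu\le(1-c)k,\\
\Pr(N<k)&\le e^{-c^2k/4}&&\text{if }\mu\ge(1+c)k.
\end{aligned}\tag{1}
$$

**Lemma 1.** *If $L\subset\operatorname{int}\mathcal X$ is compact, then $\max_{X\cap L}|\hat f_k-f|\to0$ almost surely.*

*Proof.* Fix $0<\eta<\lambda/2$ and condition on $x_i\in L$. For $t=f(x_i)\pm\eta$, define $h$ by $nv_ph^pt=k$. Then $\hat f_k(x_i)\ge t$ exactly when $B(x_i,h)$ contains at least $k$ other sample points.

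The number of these points is binomial. Since $h\to0$, uniform continuity shows that its mean is $k\,(f(x_i)/t+o(1))$, uniformly over $x_i\in L$. For large $n$, (1) therefore applies with $c=\eta/(2\max f)$. Summing over $i$, the maximum error exceeds $\eta$ with probability at most $2ne^{-c^2k/4}$. This is summable in $n$, and the Borel–Cantelli lemma applies. ∎

### 4.2 Counting Peaks

Call $x\in X$ an *$s$-peak* if no sample point at distance less than $s$ ranks above it. Write $K_s=K+B(0,s)$.

**Lemma 2.** *Let $K$ be compact and $s>0$, with $K_s\subset\operatorname{int}\mathcal A$. Almost surely, for all large $n$, the set $K$ contains at most one $s$-peak.*

*Proof.* For $j\ge1$, consider the relatively open subset of $K$
$$U_j=\{z\in K:\ \|x_j-z\|<s,\ \ f(x_j)>f(z)+1/j\}.$$
Almost surely, every ball in $\mathcal X$ with rational center and radius contains infinitely many $x_j$. If $z\in K\setminus\{x^*\}$, then by (A2) and continuity there are $\eta>0$ and such a ball, at distance less than $s$ from $z$ throughout, on which $f>f(z)+\eta$. It contains some $x_j$ with $j>1/\eta$, so $z\in U_j$.

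Let $W$ be the open ball of radius $s/2$ about $x^*$. By compactness, $K\setminus W\subset U_1\cup\cdots\cup U_J$ for some $J$ that does not depend on $n$. By Lemma 1, eventually $n\ge J$ and $|\hat f_k-f|<1/(2J)$ on $X\cap K_s$. Then, for each $j\le J$, the observation $x_j$ ranks above every sample point in $U_j$.

Thus all $s$-peaks in $K$ lie in $W$. Two sample points of $W$ are less than $s$ apart, so the lower-ranked one is not an $s$-peak. ∎

### 4.3 Staying Inside the Attraction Region

**Lemma 3** (after [4])**.** *Let $z_0\in\mathcal A^{(r,\delta)}$ and $z_1,\ldots,z_m\in\mathcal X$, where $m\ge0$. Suppose consecutive points are at most $r$ apart, and $f(z_i)<f(z_m)+\delta$ for all $i$. Then $\operatorname{dist}(z_m,\partial\mathcal A)>r$.*

*Proof.* Otherwise, take $y\in\partial\mathcal A$ with $\|y-z_m\|\le r$, and let $\mathcal P$ be the polygonal path through $z_0,\ldots,z_m,y$. Each point of $\mathcal P$ is within $r$ of some $z_i$. Hence
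$$\sup_{z\in\mathcal P}\inf_{B(z,r)}f\le\max_if(z_i)<f(z_m)+\delta\le\sup_{B(y,r)}f+\delta,$$
contrary to Definition 5. ∎

### 4.4 Proof of Theorem 2

We may assume that $\mathcal A^{(r,\delta)}$ is nonempty. Join one of its points to $x^*$ as in (A1), and apply Lemma 3 to closely spaced points of this path, ending at $x^*$. This gives $\operatorname{dist}(x^*,\partial\mathcal A)>r$. Consequently
$$K=B(x^*,r)\cup\{z\in\overline{\mathcal A}:\operatorname{dist}(z,\partial\mathcal A)\ge r\}$$
is a compact subset of $\operatorname{int}\mathcal A$. Choose $0<s\le\min(r,\tau)$ with $K_s\subset\operatorname{int}\mathcal A$.

By Lemmas 1 and 2, almost surely for all large $n$, we have $|\hat f_k-f|<\delta/2$ on $X\cap K_s$, and $K$ contains at most one $s$-peak. Every member of $\widehat{\mathcal M}$ is an $s$-peak, because $s\le\tau$. So $\hat x$ is the only $s$-peak in $K$.

Let $z_0,\ldots,z_M$ be the assignment path of a point $z_0\in\mathcal A^{(r,\delta)}\cap X$. We show by induction that it stays in $K$. Lemma 3 with $m=0$ gives $z_0\in K$.

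Suppose $z_0,\ldots,z_{m-1}\in K$, with $m\le M$. None of these points is $\hat x$, since the path continues past them. They are therefore not $s$-peaks, and the first $m$ steps are shorter than $s$. In particular $z_m\in K_s\subset\mathcal A$. For $i\le m$ we have $\hat f_k(z_i)\le\hat f_k(z_m)$, and so $f(z_i)<f(z_m)+\delta$. Lemma 3 gives $z_m\in K$.

The endpoint $z_M$ belongs to $\widehat{\mathcal M}$ or is top-ranked. Either way it is an $s$-peak in $K$, so $z_M=\hat x$. ∎

## 5 Analysis of the Proof

### 5.1 Comparison with the Earlier Argument

The main text of [3] takes its assignment guarantee directly from [4] and adapts its mode analysis from [7]. We compare with those proofs, as the supplement of [3] was not available to us.

| Step | Earlier argument | Section 4 |
|---|---|---|
| Accuracy of $\hat f_k$ | Uniform rate imported from [5] | One binomial count |
| Higher density nearby | Uniform volume bound, from two level-set assumptions | Finite cover |
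| A sample point there | VC inequality for balls intersected with level sets | Automatic, as observations define the cover |
| A unique endpoint | Cluster-cores in [4]; localization by quadratic decay in [7] | The same cover |
| No exit from the region | Polygonal path | The same argument |

Lemma 1 is needed only away from the edge of the support. This matters because $\hat f_k$ is in general not uniformly consistent up to an edge where $f$ jumps to zero [13], whereas the bound used in [4] is stated over all of $\mathcal X$.

### 5.2 Limitations

As in [3] and [4], the required sample size is not explicit. It must depend on $\tau$: for a fixed sample and small enough $\tau$, every point with $\hat f_k\ge l$ is an estimated mode.

The boundary in Definition 5 cannot simply be replaced by the boundary relative to $\mathcal X$. If $\mathcal X$ has two components, each a whole attraction region, then their relative boundaries are empty. For large $r$, an estimated mode in the wrong component would then qualify as $\hat x$.

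Theorem 3 of [3] concerns a different algorithm, Component-wise Peak-Finding, and is not treated here.

## 6 Conclusion and Future Work

The cluster assignment theorem for DPC follows from a binomial tail bound, a finite cover and a polygonal path. The estimator enters only through Lemma 1, so the proof applies to any density estimate that is uniformly consistent on compact subsets of $\operatorname{int}\mathcal X$. Tail bounds for the index $J$ in Lemma 2, under quantitative assumptions on $f$, would be a natural route to explicit sample sizes.

## References

[1] A. Rodriguez and A. Laio, "Clustering by fast search and find of density peaks," *Science*, vol. 344, no. 6191, pp. 1492–1496, 2014.

[2] A. Vedaldi and S. Soatto, "Quick shift and kernel methods for mode seeking," in *ECCV*, 2008, pp. 705–718.

[3] J. Tobin and M. Zhang, "A theoretical analysis of density peaks clustering and the component-wise peak-finding algorithm," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 46, no. 2, pp. 1109–1120, 2024.

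[4] H. Jiang, J. Jang, and S. Kpotufe, "Quickshift++: Provably good initializations for sample-based mean shift," in *ICML*, 2018, pp. 2294–2303.

[5] S. Dasgupta and S. Kpotufe, "Optimal rates for k-NN density and mode estimation," in *NIPS*, 2014.

[6] K. Chaudhuri and S. Dasgupta, "Rates of convergence for the cluster tree," in *NIPS*, 2010.

[7] H. Jiang, "On the consistency of quick shift," in *NIPS*, 2017.

[8] F. Chazal, L. J. Guibas, S. Y. Oudot, and P. Skraba, "Persistence-based clustering in Riemannian manifolds," *J. ACM*, vol. 60, no. 6, 2013.

[9] E. Arias-Castro and W. Qiao, "Clustering by hill-climbing: Consistency results," arXiv:2202.09023, 2022.

[10] Y. Zhang and Y.-C. Chen, "Gradient-guided density peak clustering," arXiv:2610.01050, 2026.

[11] L. P. Devroye and T. J. Wagner, "The strong uniform consistency of nearest neighbor density estimates," *Ann. Statist.*, vol. 5, no. 3, pp. 536–540, 1977.

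[12] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.*, vol. 20, no. 4, pp. 595–601, 1949.

[13] P. Zhao and L. Lai, "Analysis of KNN density estimation," arXiv:2010.00438, 2020.

## Supplementary Material

Section 4 does not depend on either part of this supplement.

### A Proof of Theorem 1

As in [7], we locate the highest sample point in a ball about the mode. Put $f^*=f(x^*)$ and $R=\tau+\epsilon$. By Definition 3 there are $a,a'>0$ such that
$$f(z)\le f^*-a\|z-x^*\|^2\ \text{ on }B(x^*,R),\qquad f(z)\ge f^*-a'\|z-x^*\|^2\ \text{ on }B(x^*,r_{\mathcal M}).$$
Set
$$\Delta=4a'\Big(\frac{2k}{nv_pf^*}\Big)^{2/p}+8f^*\sqrt{\frac{\log n}{k}},\qquad t=f^*-2\Delta,$$
and define $h$ by $nv_ph^pt=k$. For large $n$ we have $t>\max(l,f^*/2)$, and hence $4a'h^2\le\Delta$. With $d=h+\sqrt{3\Delta/a}$, it follows that:

- if $\|z-x^*\|\le h$, then $f\ge t+\Delta$ on $B(z,h)$;
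- if $d\le\|z-x^*\|\le R-h$, then $f\le t-\Delta$ on $B(z,h)$.

Apply (1) as in Lemma 1, now with $c=\Delta/(2f^*)$, so that $e^{-c^2k/4}\le n^{-4}$. Outside an event of probability at most $n^{-3}$, all sample points of the first kind have $\hat f_k\ge t$, and all of the second kind have $\hat f_k<t$. Also $F(B(x^*,h))\ge k/n$, so a sample point of the first kind exists with probability at least $1-e^{-k}$.

Both failure probabilities are summable. Almost surely for all large $n$, the highest-ranked sample point $\hat x$ in $B(x^*,R-h)$ therefore satisfies $\hat f_k(\hat x)>l$ and $\|\hat x-x^*\|<d$.

Any higher-ranked point is at distance more than $R-h-d$ from $\hat x$, and this eventually exceeds $\tau$. If $\hat x$ is top-ranked, we still have $\omega(\hat x)\ge\tau$ for large $n$, because some fixed observation lies outside $B(x^*,\tau)$ and $d\to0$. Thus $\hat x\in\widehat{\mathcal M}$, and $d$ has the stated order. ∎

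### B Unbroken Ties

Suppose "ranks above" means "has strictly larger $\hat f_k$", and every global maximizer counts as top-ranked. In Section 4, only the last sentence of the proof of Lemma 2 is affected. It now shows that every $s$-peak in $W$ maximizes $\hat f_k$ over $X\cap W$. The next proposition therefore gives the high-probability form of Theorem 2 under this reading too.

**Proposition 1.** *Suppose $B(x^*,s)\subset\operatorname{int}\mathcal X$, and let $W$ be the open ball of radius $s/2$ about $x^*$. The probability that $\hat f_k$ has two maximizers over $X\cap W$ tends to zero.*

*Proof.* Almost surely, all interpoint distances are distinct. If $r_k(x_i)=r_k(x_j)$ with $i\ne j$, the common value must then be $R=\|x_i-x_j\|$.

Let $D_{ij}$ be the event that $x_i,x_j\in W$, that $x_i$ minimizes $r_k$ over $X\cap W$, and that $r_k(x_i)=R$. At most two of these events occur together, so $\sum_{i\ne j}\Pr(D_{ij})\le2$. A tied maximum implies one of the events $T_{ij}=D_{ij}\cap\{r_k(x_j)=R\}$.

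Put $O=\mathcal X\setminus B(x^*,s)$, so that $F(O)>0$. By Lemma 1 and the law of large numbers, outside a single event of probability $o(1)$ we have $\lambda/2\le\hat f_k\le2\max f$ on $X\cap W$, and $|X\cap O|\ge nF(O)/2$.

Fix $i,j$ and let $Q=B(x_j,R)\setminus B(x_i,R)$, whose volume is a fixed positive multiple of $R^p$. Condition on $x_i,x_j$, on which other observations lie in $Q\cup O$, and on the positions of the rest. Let $m$ be the number lying in $Q\cup O$. By the preceding paragraph, we need only consider conditioning values with $x_i,x_j\in W$, $R^p\asymp k/n$ and $m\asymp n$, with uniform constants. For large $n$ we then have $R<s/2$. The number $N$ of observations in $Q$ is binomial$(m,q)$, with $q\asymp k/n$ and mean $\mu\asymp k$.

The conditioning decides whether $r_k(x_i)=R$. The rest of $D_{ij}$ says that no sample point in $W$ has $k$ others at distance less than $R$. Points of $O$ do not affect this property, and moving a point from $Q$ to $O$ preserves it. Hence $\Pr(D_{ij}\mid N=t)$ is nonincreasing in $t$. The event $T_{ij}$ forces $N$ to equal a value $t_0$ determined by the conditioning, and we may assume $0\le t_0\le m$. So, conditionally,
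$$\Pr(T_{ij})\le\Pr(D_{ij})\,\frac{\Pr(N=t_0)}{\Pr(N\le t_0)}.\tag{2}$$

Fix $0<\eta<1/4$. If $t_0\le(1-\eta)\mu$, Chernoff's inequality gives $\Pr(T_{ij})\le e^{-\eta^2\mu/2}=o(n^{-2})$. Otherwise, for large $n$ and integers $(1-2\eta)\mu\le t\le t_0$,
$$\frac{\Pr(N=t-1)}{\Pr(N=t)}=\frac{t(1-q)}{(m-t+1)q}\ge1-3\eta.$$
Therefore, for large $n$,
$$\frac{\Pr(N\le t_0)}{\Pr(N=t_0)}\ge\sum_{u=0}^{\lfloor\eta\mu\rfloor}(1-3\eta)^u\ge\frac1{4\eta},$$
and (2) gives $\Pr(T_{ij})\le4\eta\Pr(D_{ij})$.

Removing the conditioning and summing over $i\ne j$ bounds the probability of a tied maximum by $8\eta+o(1)$. Since $\eta$ is arbitrary, the proposition follows. ∎
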